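# A note on preserving paths on a manifold without chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M \subset \mathbb{R}^D$ be a smooth compact $n$-dimensional submanifold without boundary, whose second fundamental form is bounded by $1/\tau$. Verma [2011] showed that, with high probability, a scaled projection onto a uniformly random subspace preserves the lengths of all paths in $M$ up to a factor $1\pm\epsilon$, for an explicit target dimension that does not involve $D$. His proof chains through an infinite hierarchy of covers. We give a short proof that replaces the hierarchy by one averaging identity and Jensen's inequality. The argument also improves his bound: the $\ln(1/\epsilon)$ term disappears, and $M$ need only be covered at geodesic scale $\tau/100$, in place of $\tau\epsilon^2/2^{18}$.

## 1 Introduction

A random projection nearly preserves the lengths of $N$ given vectors once the target dimension is of order $\epsilon^{-2}\ln N$ [Johnson and Lindenstrauss, 1984]. The usual proof takes two steps: bound an exponential moment for one vector, and add up over the $N$ vectors. To preserve the paths on a manifold, one must preserve all of its tangent vectors, and there are infinitely many of these. Baraniuk and Wakin [2009] reduce to a finite set by a single fine discretization, which leaves a factor $\ln D$ in the target dimension. Clarkson [2008] removes this factor for asymptotically small $\epsilon$. Verma [2011] gives an explicit bound for path lengths, valid for all $0<\epsilon<1$, in terms of one covering number.

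The proofs we know of that avoid the dependence on $D$ all rest on chaining. Verma builds a tree of ever finer covers, transports a net of tangent vectors down the tree, and controls the accumulated error by induction. Eftekhari and Wakin [2015] use chaining to preserve Euclidean distances under Gaussian matrices, assuming a bound on the reach. Iwen et al. [2021] treat manifolds with boundary by combining Dudley's inequality with general embedding theorems. Dirksen [2016, Theorem 7.1] obtains a path-length result for subgaussian matrices from a generic chaining bound for empirical processes. His bounds already scale as $\epsilon^{-2}$, with unspecified constants.

Here we show that the two-step proof for finite sets can be carried out on the manifold itself. Our key lemma (Lemma 4) gives a finite measure $\mu$, supported on vectors of length at most $\sqrt2$, such that

$$e^{\langle y,u\rangle}\le\int e^{\langle y,a\rangle}\,d\mu(a)\qquad\text{for all unit tangent vectors } u \text{ and all } y\in\mathbb{R}^D. \tag{1}$$

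For a finite set of vectors $u$, counting measure has this property. In our setting the total mass of $\mu$ takes over the role of $N$, and Markov's inequality finishes the proof. The only cover we use is the one in the statement of the theorem. There are no nets in tangent spaces, no induction, and no union bound over scales. Beyond elementary probability, we need only textbook Riemannian geometry.

Several of the ideas have precedents. Replacing a net by an average is the PAC-Bayesian method, applied to random matrices by Oliveira [2016] and by Catoni and Giulini [2017]. Closest to us is Zhivotovskiy [2024, Proposition 2], who handles the unit sphere of a single linear space by averaging over small balls. Averaging the fundamental theorem of calculus over a family of paths is the standard route to Morrey's inequality [Evans, 2010, Section 5.6]. Audibert and Bousquet [2007] combine PAC-Bayesian bounds with chaining in a different setting. The Gaussian comparison in Lemma 2 is a variant of an argument of Tropp [2012]. What we add is an average over a random curve *and* a perturbation of its velocity. This lets the method handle tangent spaces that move, and it turns the sum over scales into the integral $\int_0^1\ln\frac1{t(1-t)}\,dt=2$.

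## 2 Path lengths under a random projection

### 2.1 Notation and Preliminaries

Throughout, $M\subset\mathbb{R}^D$ is a smooth compact submanifold of dimension $n\ge1$, without boundary. We write $T_p$ for its tangent space at $p$, viewed as a linear subspace of $\mathbb{R}^D$, and $D_G$ for geodesic distance. The covering number $G(M,\alpha)$ is the least number of closed geodesic balls of radius $\alpha$ that cover $M$. Paths are absolutely continuous (for example, piecewise smooth), and the length of a path is $L(\gamma)=\int\|\gamma'(s)\|\,ds$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Let $B_p$ be the second fundamental form at $p$. We call it *bounded by* $1/\tau$ if $\langle\eta,B_p(u,u)\rangle\le1/\tau$ for all $p$, all unit $u\in T_p$ and all unit $\eta\in T_p^\perp$. The norm of a symmetric bilinear form is attained on the diagonal. Applying this to the forms $\pm\langle\eta,B_p(\cdot,\cdot)\rangle$ gives

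$$\|B_p(u,v)\|\le\|u\|\|v\|/\tau\qquad(u,v\in T_p). \tag{2}$$

For $d\le D$, let $\phi$ be a $d\times D$ matrix whose rows are an orthonormal basis of a uniformly random $d$-dimensional subspace. Put

$$\Phi:=\sqrt{D/d}\;\phi,\qquad \Delta:=\Phi^\top\Phi-I.$$

Then $\Delta$ is symmetric, and $\langle v,\Delta v\rangle=\|\Phi v\|^2-\|v\|^2$.

### 2.2 Main Result

**Theorem 1** *Let $M\subset\mathbb{R}^D$ be a smooth compact $n$-dimensional submanifold without boundary, with second fundamental form bounded by $1/\tau$. Let $0<\epsilon,\delta<1$, and suppose that $d\le D$ satisfies*

$$d\ \ge\ \frac{64}{\epsilon^2}\ln\frac{2\,G(M,\tau/100)}{\delta}+\frac{64n}{\epsilon^2}\ln117 .$$

*Then, with probability at least $1-\delta$, every vector $v$ tangent to $M$ satisfies $\big|\|\Phi v\|^2-\|v\|^2\big|\le\epsilon\|v\|^2$, and every path $\gamma$ in $M$ satisfies*

$$(1-\epsilon)L(\gamma)\le L(\Phi(\gamma))\le(1+\epsilon)L(\gamma).$$

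Theorem 1 of Verma [2011] reaches the same conclusion about paths under the condition

$$d\ \ge\ \frac{64}{\epsilon^2}\ln\frac{4\,G(M,\tau\epsilon^2/2^{18})}{\delta}+\frac{64n}{\epsilon^2}\ln\frac{117}{\epsilon}.$$

Since $G(M,\alpha)$ is non-increasing in $\alpha$, that condition implies ours. So his theorem follows, constants included. We assume nothing about the reach of $M$, and distant parts of $M$ may pass arbitrarily close to each other in $\mathbb{R}^D$.

## 3 Proof

We begin with two routine estimates, one probabilistic and one geometric.

**Lemma 2 (exponential moment for a fixed pair of vectors)** *If $\|a\|,\|b\|\le\sqrt2$ and $|\lambda|\le d/8$, then $\mathbf{E}\,e^{\lambda\langle a,\Delta b\rangle}\le e^{8\lambda^2/d}$.*

**Proof:** Let $W:=\frac1d\sum_{i=1}^d g_ig_i^\top$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb{R}^D$. By rotation invariance, we can realize $W$ as $\sum_{j=1}^d\sigma_je_je_j^\top$. Here $(e_j)$ is a uniformly random orthonormal $d$-frame, independent of the nonzero eigenvalues $\sigma_j$, which we list in random order. Since $\mathbf{E}\operatorname{tr}W=D$, each $\sigma_j$ has mean $D/d$. Hence the conditional mean of $W$ given the frame is $\frac Dd\sum_je_je_j^\top$, which is distributed as $\Phi^\top\Phi$.

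Let $S:=\frac\lambda2(ab^\top+ba^\top)$, with eigenvalues $s_k$, and note that $\|S\|_F\le2|\lambda|\le d/4$. Jensen's inequality and the chi-square moment generating function give

$$\ln\mathbf{E}\,e^{\lambda\langle a,\Delta b\rangle}\ \le\ \ln\mathbf{E}\,e^{\operatorname{tr}S(W-I)}\ =\ \frac d2\sum_k\Big[-\ln\Big(1-\frac{2s_k}d\Big)-\frac{2s_k}d\Big]\ \le\ \frac2d\|S\|_F^2\ \le\ \frac{8\lambda^2}d,$$

where we used $-\ln(1-x)-x\le x^2$ for $|x|\le1/2$. ∎

**Lemma 3 (tangent spaces turn slowly)** *Fix $c\in M$, and let $K$ be the closed unit ball of $T_c$. For $x\in T_c$, let $A(x)$ be the orthogonal projector of $\mathbb{R}^D$ onto the tangent space at $\exp_c(\tau x/100)$. Then:*

i) *The derivative of $A$ at any $w\in K$, in any direction $\theta\in T_c$, satisfies $\|dA_w(\theta)\|\le\|\theta\|/50$.*

ii) *If $D_G(c,p)\le\tau/100$, then every unit vector in $T_p$ equals $A(x)v$ for some $x\in K$ and some $v\in T_c$ with $\|v\|\le50/49$.*

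**Proof:** We use the Jacobi equation, the Gauss equation and the Hopf–Rinow theorem [do Carmo, 1992, Chapters 5–7].

i) Let $P$ be the projector onto the tangent space along a curve in $M$ with velocity $\xi$. For a tangent field $v$, differentiating $Pv=v$ gives $P'v=(I-P)v'=B(\xi,v)$. For a normal field $\eta$, differentiating $P\eta=0$ shows that $P'\eta$ is tangent. So the symmetric matrix $P'$ is block off-diagonal, with blocks $B(\xi,\cdot)$ and its transpose. By (2), $\|P'\|\le\|\xi\|/\tau$.

By the chain rule, it remains to show that $\|d(\exp_c)_\xi(\theta)\|\le2\|\theta\|$ whenever $\|\xi\|\le\tau/100$. This derivative equals $J(1)$, where $J$ is the Jacobi field along $t\mapsto\exp_c(t\xi)$ with $J(0)=0$ and $J'(0)=\theta$ (primes on $J$ are covariant derivatives). The Gauss equation expresses the curvature tensor as a difference of two inner products of values of $B$. The Jacobi equation and (2) therefore give $\|J''\|\le2(\|\xi\|/\tau)^2\|J\|\le\|J\|$. By Taylor's formula in a parallel frame, $m:=\max_{[0,1]}\|J\|$ satisfies $m\le\|\theta\|+m/2$, so $m\le2\|\theta\|$.

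ii) Since $M$ is complete, $p=\exp_c(\tau x/100)$ for some $x\in K$. By (i), $\|A(x)-A(0)\|\le1/50$, so $\|A(x)v\|\ge\frac{49}{50}\|v\|$ for all $v\in T_c$. Thus $A(x):T_c\to T_p$ is injective, hence bijective, and its inverse has norm at most $50/49$. ∎

The next lemma is the heart of the proof. It is a statement about $M$ alone and does not involve the projection.

**Lemma 4 (a measure that dominates the tangent vectors)** *For each $c\in M$ there is a measure $\mu_c$ of total mass $117^n$ on $\{a\in\mathbb{R}^D:\|a\|\le\sqrt2\}$ with the following property. If $D_G(c,p)\le\tau/100$ and $u\in T_p$ is a unit vector, then*

$$e^{\langle y,u\rangle}\le\int e^{\langle y,a\rangle}\,d\mu_c(a)\qquad\text{for all }y\in\mathbb{R}^D.$$

**Proof:** Take $K$ and $A$ from Lemma 3.

**Defining the measure:** On the product of balls $\Omega:=K\times3K\times1.3K$, set

$$F(w,\theta,z):=z+dA_w(\theta)\,z .$$

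By Lemma 3(i), $\|F\|\le1.3\,(1+3/50)<\sqrt2$. Let $\nu$ be the image under $F$ of the uniform probability measure on $\Omega$, and let $\mu_c:=117^n\nu$.

**Writing a tangent vector as an average of $F$:** Write $u=A(x)v$ as in Lemma 3(ii). Let $Y_1,Y_2,Y_3$ be independent and uniform in $K$. For $0\le t\le1$, define

$$w_t:=tx+t(1-t)Y_1,\qquad \theta_t:=\dot w_t+Y_2=x+(1-2t)Y_1+Y_2,\qquad z:=v+\tfrac14Y_3 .$$

So $w_t$ is a random curve from $0$ to $x$, and $\theta_t$ is its velocity with noise added. The point $\omega_t:=(w_t,\theta_t,z)$ lies in $\Omega$, because

$$\|w_t\|\le t+t(1-t)\le1,\qquad\|\theta_t\|\le3,\qquad\|z\|\le\tfrac{50}{49}+\tfrac14<1.3 .$$

The map $F$ is affine in $\theta$ and linear in $z$, and $Y_2,Y_3$ have mean zero. Averaging over $Y_2$ and $Y_3$ therefore turns $F(\omega_t)$ into $v+dA_{w_t}(\dot w_t)v=v+\frac{d}{dt}A(w_t)v$. Since $A(0)v=v$, integrating over $t$ gives

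$$\int_0^1\mathbf{E}\,F(\omega_t)\,dt\ =\ v+\big(A(x)-A(0)\big)v\ =\ u. \tag{3}$$

**Comparing with the uniform measure:** For fixed $0<t<1$, the map $(Y_1,Y_2,Y_3)\mapsto\omega_t$ is affine and block triangular, with diagonal blocks $t(1-t)I$, $I$ and $\frac14I$. Hence $\omega_t$ is uniform on a subset of $\Omega$ of volume $\big(t(1-t)/4\big)^n\operatorname{vol}(K)^3$. Since $\operatorname{vol}(\Omega)=3.9^n\operatorname{vol}(K)^3$, it follows that

$$\mathbf{E}\,e^{\langle y,F(\omega_t)\rangle}\ \le\ \Big(\frac{15.6}{t(1-t)}\Big)^{n}\int e^{\langle y,a\rangle}\,d\nu(a).$$

By (3) and Jensen's inequality,

$$\langle y,u\rangle\ \le\ \int_0^1\ln\mathbf{E}\,e^{\langle y,F(\omega_t)\rangle}\,dt\ \le\ \ln\int e^{\langle y,a\rangle}\,d\nu(a)\ +\ n\int_0^1\ln\frac{15.6}{t(1-t)}\,dt .$$

The last integral equals $\ln(15.6\,e^2)$, which is less than $\ln117$ because $e^2<7.5$. Exponentiating proves the lemma. ∎

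We can now prove Theorem 1 as if $M$ had finitely many unit tangent vectors. Let $\mu$ be the sum of the measures $\mu_c$ over the centers of a smallest $(\tau/100)$-geodesic cover of $M$. Then $\mu$ satisfies (1), does not depend on $\Phi$, and has total mass $N:=117^n\,G(M,\tau/100)$. The assumption on $d$ reads $d\ge64\,\epsilon^{-2}\ln(2N/\delta)$.

Let $\lambda=\pm d\epsilon/16$, and let $u$ be any unit tangent vector. Since (1) holds for every $y$, we may apply it first with $y=\lambda\Delta u$ and then with $y=\lambda\Delta a$:

$$e^{\lambda\langle u,\Delta u\rangle}\ \le\ \int e^{\lambda\langle a,\Delta u\rangle}\,d\mu(a)\ \le\ \iint e^{\lambda\langle a,\Delta b\rangle}\,d\mu(b)\,d\mu(a)\ =:\ Z_\lambda .$$

The random variable $Z_\lambda$ does not depend on $u$. By Lemma 2, $\mathbf{E}Z_\lambda\le N^2e^{d\epsilon^2/32}$, so Markov's inequality gives

$$\mathbf{P}\big[Z_\lambda>e^{d\epsilon^2/16}\big]\ \le\ N^2e^{-d\epsilon^2/32}\ \le\ \delta^2/4 .$$

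Hence, with probability at least $1-\delta$, we have $Z_\lambda\le e^{d\epsilon^2/16}$ for both signs of $\lambda$. On this event $|\langle u,\Delta u\rangle|\le\epsilon$ for all unit tangent vectors $u$, which by homogeneity is the first claim of the theorem. Taking square roots gives $(1-\epsilon)\|v\|\le\|\Phi v\|\le(1+\epsilon)\|v\|$ for every tangent vector $v$. Setting $v=\gamma'(s)$ and integrating over $s$ gives the claim about paths. ∎
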